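# Online Store-and-Gather in Sensor Networks: A Constant Competitive Ratio and a Tight Energy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data gathering in an energy-constrained sensor network when the data appear over time at unpredictable places and spent energy cannot be recovered. The network is fixed and has one base station. Flows are real valued and are computed centrally. The best previous guarantees that we know of lose a factor logarithmic in the number of nodes.

We show that this dependence on the network disappears if data may wait at the sensor that produced them. For every $\delta>0$, a deterministic algorithm respects all energy budgets and has, at all times, gathered at least $1/9-\delta$ of the off-line optimum. To gather a $1-\varepsilon$ fraction at all times, it suffices to enlarge the budgets by a factor $O(\log^2(1/\varepsilon))$. This factor is optimal up to a constant, even for randomized algorithms on square grids. Without storage, the optimal worst-case competitive ratio over a known number $H$ of rounds is $\Theta(\log H)$, and on grids it is still logarithmic in the number of nodes. The algorithms apply to all directed networks and allow link-dependent transmission costs.

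## 1 Introduction

Sensor networks are usually deployed because nobody knows where or when the interesting events will occur. Their data reach the base station over multi-hop paths, and every hop drains a battery. A route that looks harmless today may exhaust the sensors that are needed tomorrow.

Hong and Prasanna [7] formulated the *store-and-gather* problem, in which sensors hold data and the base station collects as much of it as the energy budgets allow. They reduced it to a maximum flow problem. Their adaptive protocol addresses a companion problem about data rates, where a flow can be withdrawn and rerouted. They treated store-and-gather as inherently off-line. Indeed, maximum flow algorithms correct their mistakes by cancelling flow, and a transmission cannot be cancelled. In this paper, we ask how closely an online algorithm can follow the off-line optimum at all times, using only irrevocable transmissions.

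Several related questions have been studied. In [1, 2], exponential link prices give $O(\log n)$-competitive online routing in networks with $n$ nodes, for congestion and for throughput respectively. In [4], the optimal throughput is reached with capacities enlarged by a factor $O(\log n)$. In [12], online power-aware routing is shown to have no constant competitive ratio for network lifetime. In [9], a logarithmic ratio is obtained for the number of messages delivered under energy budgets. These results allow arbitrary pairs of terminals and answer each request immediately. We know of no better bound for irrevocable routing to a single sink in general networks, with or without storage.

Constant ratios are known when paths are short or can be changed. Two-hop gathering contains online bipartite matching, where a $1-1/e$ fraction is optimal [10]. For bipartite matching with large capacities, enlarging the capacities by a factor of about $\ln(1/\varepsilon)$ yields a $1-\varepsilon$ fraction [8]. In [6], the fraction $1-1/e$ is extended to submodular constraints. These cover the selection of sources in a flow network, but no path is committed. In [5, 11], single-sink flows are maintained online by rerouting earlier flow. In [17], waiting is used to minimize the completion time of one transfer under unknown energy arrivals.

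We keep arbitrary topologies and irrevocable paths, and use the feature that defines store-and-gather: data can wait. For real valued flows in a fixed network with one base station, we prove the following.

1. Within the given budgets, a fraction $1/9-\delta$ of the optimum can be gathered at all times (Theorem 1). No fraction above $1/2$ can be guaranteed on all networks (Theorem 7).
2. In the worst case, gathering a $1-\varepsilon$ fraction at all times requires budgets larger by a factor $\Theta(\log^2(1/\varepsilon))$, and this suffices on every network (Theorems 2 and 5). Thus arbitrary networks cost exactly one more factor of $\log(1/\varepsilon)$ than bipartite ones.
3. Storage is necessary. Without it, the ratio is $\Omega(\log n)$ on square grids, and the optimal ratio for a known number $H$ of rounds is $\Theta(\log H)$ (Theorems 3 and 6).

The upper bounds in items 1 and 2 extend, in expectation, to whole packets when every budget covers logarithmically many transmissions (Theorem 4). Our algorithms are centralized, and we do not charge for control messages.

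The main idea is to measure the harm done by exhausted sensors by the amount of flow that could pass through them, rather than by their number. We show that any batch of data can be routed so that it interferes little with *every* possible future flow. The supporting techniques are borrowed. Balanced flows go back to Megiddo [13], and minimax arguments are familiar from oblivious routing [14]. Geometrically growing batches are a standard online device. Recursion into a sub-square has been used for routing lower bounds on meshes with arbitrary terminal pairs [3].

Section 2 defines the problems. Section 3 constructs the flows used for a single batch. Section 4 develops the online algorithms and a packet-level protocol. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Online Data Gathering Problems with Energy Constraint

### 2.1 Sensor Network Model

The network is a directed graph $G(V,E)$ with $n$ nodes. The base station $r$ has no outgoing links, and the other nodes are *sensors*. A *flow* is a function $f:E\to\mathbb R_{\ge0}$ whose *supply*
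$$b_f(u)=\sum_v f(u,v)-\sum_v f(v,u)$$
is nonnegative at every sensor $u$. For a nonnegative vector $y$, write $|y|=\sum_u y(u)$. The *value* of $f$ is $|f|=|b_f|$. Every flow decomposes into cycles and paths that end at $r$.

Each sensor $u$ has a *load* $L_u(f)$. We assume only that $L_u(f)$ is a norm of the vector $(f(u,v))_v$ of outgoing flows, and that it is nondecreasing in each of them. A flow is *feasible* if $L_u(f)\le1$ for every sensor. Deleting cycles, paths, or initial segments of paths from a flow never increases a load.

The main example is
$$L_u(f)=\frac1{B_u}\sum_v (R_u+T_{uv})\,f(u,v). \tag{1}$$
Here $B_u>0$ is the energy budget, $R_u\ge0$ is the energy needed to acquire a packet, and $T_{uv}>0$ is the energy needed to transmit it to $v$. The costs may depend on the link in any way. Link capacities $c_{uv}$ can be included by taking the maximum of (1) and the ratios $f(u,v)/c_{uv}$.

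Formula (1) charges $R_u$ for sensed packets as well as received ones, whereas sensing is free in [7]. Suppose $T_{uv}\ge R_u$, as in the radio model of [7]. Then the load with free sensing lies between $L_u/2$ and $L_u$. Hence Theorems 1–3, 5 and 6 also hold with free sensing, with a constant changed by a factor of at most 2.

### 2.2 The Online Store-and-Gather Problem

Time proceeds in rounds $t=1,2,\dots$. Let $d_t(u)$ be the total amount of data produced at $u$ up to round $t$, with $d_0=0$.

**Given:** The graph and the loads in advance, and an arbitrary vector $d_t\ge d_{t-1}$ at the start of round $t$.

**Find:** In round $t$, a flow $f_t$, which is transmitted at once.

**Maximize:** $|f_1+\dots+f_t|$, for all $t$ simultaneously.

**Subject to:** $b_{f_1}+\dots+b_{f_t}\le d_t$, and $L_u(f_1+\dots+f_t)\le K$ for every sensor $u$.

The case $K=1$ means that the original budgets are respected. The benchmark $\mathrm{OPT}(t)$ is the maximum value of a feasible flow with supply at most $d_t$. It always uses the original budgets, and the optimal flow is chosen afresh for each $t$.

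An algorithm is *$(\alpha,K)$-competitive* if, on every input, it obeys the constraints and has gathered at least $\alpha\cdot\mathrm{OPT}(t)$ by the end of every round $t$. For $K=1$, its *competitive ratio* is $1/\alpha$. For a randomized algorithm, the input is fixed in advance, the constraints must always hold, and the amount gathered is taken in expectation.

### 2.3 The Immediate Gathering Problem

In time critical applications, data that are not sent in their own round are lost. This adds the constraint $b_{f_t}\le d_t-d_{t-1}$. We call an algorithm that satisfies it *immediate*. The benchmark is unchanged, since an off-line solution can send its chosen data as soon as they appear.

## 3 Flows That Preserve the Capacity of the Network

### 3.1 The Rank of a Set of Sensors

Let $Z$ be a set of sensors. Its *rank* $\rho(Z)$ is the maximum value of a feasible flow whose supply vanishes outside $Z$. A flow *avoids* $Z$ if it is zero on all links incident to $Z$.

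Let $M(y,Z)$ be the maximum value of a feasible flow that avoids $Z$ and has supply at most $y$. Thus $\mathrm{OPT}(t)=M(d_t,\emptyset)$. Clearly $M(y,Z)\le|y|$. Also, $M$ is nondecreasing in $y$ and nonincreasing in $Z$.

**Lemma 1.** *For all $y,y'\ge0$ and every $Z$,*
$$M(y,\emptyset)\le \rho(Z)+M(y,Z)\qquad\text{and}\qquad M(y+y',Z)\le M(y,Z)+M(y',Z).$$

**Proof:** Decompose a flow attaining $M(y,\emptyset)$ into paths. Those that miss $Z$ carry at most $M(y,Z)$. Shorten each of the others so that it starts at its first sensor in $Z$. The shortened paths form a feasible flow with supply in $Z$, so they carry at most $\rho(Z)$.

For the second inequality, decompose a flow attaining $M(y+y',Z)$. Split each path that starts at $u$ in the proportion $y(u):y'(u)$. This gives two feasible flows that avoid $Z$, with supplies at most $y$ and $y'$. □

### 3.2 Spreading a Flow

Consider a complete binary tree of depth $k$, directed away from the root, whose leaves are linked to $r$. Suppose each sensor can transmit one unit. Sending one unit from the root along a single path exhausts a set of rank $k+1$. Splitting the unit evenly at every sensor uses the same total energy, but exhausts only the root. We now show that every network admits a similar spreading.

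Fix $p>1$ and let $q=p/(p-1)$, so that $q-1=1/(p-1)$. We first consider a single, known future flow $h$. The idea is to mix the present data into $h$ and follow their concentration $\lambda$.

**Lemma 2.** *Let $f$ and $h$ be flows. There are a flow $g$ with $b_g=b_f$ and numbers $\lambda(u)\in[0,1]$ such that $g(u,v)\le\lambda(u)\,(f+h)(u,v)$ on every link, and*
$$\sum_u b_h(u)\,\lambda(u)^p\le\frac{|f|}{p-1}.$$

**Proof:** Cancel cycles in $f+h$ to obtain an acyclic flow $c\le f+h$ with supply $b_f+b_h$. The total flow leaving a sensor $u$ is
$$c_u=b_f(u)+b_h(u)+\sum_v c(v,u).$$
In a topological order of $c$, define $\lambda(u)$ by
$$c_u\,\lambda(u)=b_f(u)+\sum_v c(v,u)\,\lambda(v), \tag{2}$$
with $\lambda(u)=0$ if $c_u=0$. By induction, $\lambda(u)\in[0,1]$. Put $g(u,v)=\lambda(u)c(u,v)$. Equation (2) says that $b_g=b_f$.

Fix $u$, and let $\phi$ be the tangent to $z\mapsto z^p$ at $z=\lambda(u)$. Then $\phi(z)\le z^p$ for $z\ge0$, and $\phi(0)=-(p-1)\lambda(u)^p$. Since $\phi$ is affine, (2) gives
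$$\begin{aligned}
c_u\lambda(u)^p&=b_f(u)\phi(1)+b_h(u)\phi(0)+\sum_v c(v,u)\phi(\lambda(v))\\
&\le b_f(u)-(p-1)\,b_h(u)\lambda(u)^p+\sum_v c(v,u)\lambda(v)^p .
\end{aligned}$$
Sum over all sensors $u$. The last terms add up to at most $\sum_v c_v\lambda(v)^p$, which is the sum of the left-hand sides. Therefore $(p-1)\sum_u b_h(u)\lambda(u)^p\le|f|$. □

To handle all future flows at once, we use the minimax theorem [16] in the following form. Let $\mathcal G$ and $\mathcal H$ be nonempty compact convex subsets of Euclidean spaces. If $\Phi$ is continuous on $\mathcal G\times\mathcal H$, convex in its first argument and concave in its second, then $\min_{\mathcal G}\max_{\mathcal H}\Phi=\max_{\mathcal H}\min_{\mathcal G}\Phi$.

**Lemma 3.** *Let $f$ be a feasible flow that avoids $Z$. There is an acyclic flow $g$ that avoids $Z$, has $b_g=b_f$, has all loads at most $q$, and satisfies*
$$\sum_u b_h(u)\,L_u(g)^p\le q^p\,|f| \tag{3}$$
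*for every feasible flow $h$ that avoids $Z$.*

**Proof:** Let $\mathcal G$ be the set of flows that avoid $Z$, have supply $b_f$, and have all loads at most $q$. Let $\mathcal H$ be the set of feasible flows that avoid $Z$. Both sets are compact and convex, and both contain $f$. Let $\Phi(g,h)$ be the left-hand side of (3). It is continuous, convex in $g$, and linear in $h$.

Given $h\in\mathcal H$, apply Lemma 2 to $f$ and $(q-1)h$. The resulting flow $g$ avoids $Z$, and
$$L_u(g)\le\lambda(u)\,L_u\big(f+(q-1)h\big)\le q\,\lambda(u).$$
Hence $g\in\mathcal G$. Since $q-1=1/(p-1)$, Lemma 2 also gives $\sum_u b_h(u)\lambda(u)^p\le|f|$. Thus $\Phi(g,h)\le q^p|f|$.

By the minimax theorem, one $g\in\mathcal G$ satisfies (3) for all $h\in\mathcal H$. Cancelling its cycles preserves all the required properties. □

We call $g$ a *spreading* of $f$ outside $Z$. The right-hand side of (3) depends neither on the network nor on the value of $h$. A spreading is found by minimizing the convex function $\max_h\Phi(g,h)$ over $\mathcal G$. For the loads (1), $\mathcal G$ is a polytope, and evaluating this function is a linear program.

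## 4 Online Algorithms To Maximize the Gathered Data

### 4.1 The Router

All our algorithms use one component, called a *router*, with parameters $q>1$ and $\theta>0$. As before, $1/p+1/q=1$.

1. *Initialization:* Set a counter $x(u)=0$ for every sensor. At any time, the *closed* sensors are those in $Z=\{u: x(u)\ge\theta\}$.
2. *Send$(f,\gamma)$:* This operation applies when $f$ is a feasible flow that avoids $Z$ and $0<\gamma\le1$. Compute a spreading $g$ of $f$ outside $Z$. Transmit $\gamma g$, and add $\gamma L_u(g)$ to each $x(u)$.

**Lemma 4.** *Suppose a router has performed Send$(f_i,\gamma_i)$ for $i=1,\dots,k$. Then its total flow has all loads at most $\theta+q\max_i\gamma_i$, and*
$$\rho(Z)^{1/p}\le\frac q\theta\sum_{i=1}^k\gamma_i\,|f_i|^{1/p}.$$

**Proof:** By the triangle inequality, the load of $u$ is at most $x(u)$. A counter grows only while it is below $\theta$, and operation $i$ adds at most $q\gamma_i$. This proves the first claim.

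Let $g_i$ be the spreading used in operation $i$, and let $Z_{i-1}$ be the closed set just before it. Take a feasible flow of value $\rho=\rho(Z)$ with supply in $Z$. Decompose it into paths $\pi$ carrying amounts $a_\pi$.

Each path starts in $Z$. So there is a first operation $i(\pi)$ after which $\pi$ contains a closed sensor. Let $u(\pi)$ be such a sensor. Then
$$\theta\le\sum_{i\le i(\pi)}\gamma_i\,L_{u(\pi)}(g_i). \tag{4}$$

For fixed $i$, take the paths with $i(\pi)\ge i$ and shorten each so that it starts at $u(\pi)$. They form a feasible flow $h_i$ that avoids $Z_{i-1}$, and $|h_i|\le\rho$. Multiply (4) by $a_\pi$ and sum over $\pi$. By Hölder's inequality and (3),
$$\theta\rho\le\sum_i\gamma_i\sum_u b_{h_i}(u)L_u(g_i)\le\sum_i\gamma_i\,|h_i|^{1/q}\,q\,|f_i|^{1/p}\le q\,\rho^{1/q}\sum_i\gamma_i|f_i|^{1/p}.$$
If $\rho>0$, divide by $\theta\rho^{1/q}$. If $\rho=0$, there is nothing to prove. □

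Lemma 4 explains why storage helps. The sum $\sum_i|f_i|^{1/p}$ is large when the data leave in many equal batches. When the batches grow geometrically, it is dominated by its last terms. Storage lets the algorithm choose the batch sizes.

Below, $D$ is the amount gathered so far and $y$ is the vector of data still stored. Both are updated after every Send. Let $F_0$ be the first positive value of $\mathrm{OPT}(t)$. The algorithms do nothing before it appears.

### 4.2 Gathering within the Budgets

Fix $0<\gamma<1/4$ and put $C=5+4(1+\gamma)^2/(1-2\gamma)^2$. The algorithm uses one router with $p=q=2$ and $\theta=1-2\gamma$. Write $P=D+\gamma F_0$. In round $t$, it repeats the following steps as long as $C\cdot P\le\mathrm{OPT}(t)$:

1. Find a feasible flow $f$ of value $4P$ that avoids $Z$ and has supply at most $y$.
2. Perform Send$(f,\gamma)$.

**Lemma 5.** *The flow required in Step 1 always exists.*

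**Proof:** Each repetition multiplies $P$ by $1+4\gamma$. So the earlier operations satisfy
$$\sum_i\gamma|f_i|^{1/2}\le2\gamma\sqrt P\sum_{i\ge1}(1+4\gamma)^{-i/2}=\frac{1+\sqrt{1+4\gamma}}2\sqrt P\le(1+\gamma)\sqrt P .$$
Lemma 4 gives $\rho(Z)\le(C-5)P$. The vector $d_t$ is the sum of $y$ and the data already gathered. By Lemma 1,
$$CP\le\mathrm{OPT}(t)\le\rho(Z)+D+M(y,Z)\le(C-4)P+M(y,Z).$$
Hence $M(y,Z)\ge4P$, and a maximum flow can be scaled down to value $4P$. □

**Theorem 1.** *For every $\delta>0$, the online store-and-gather problem has a deterministic algorithm that is $(1/9-\delta,\,1)$-competitive on every network.*

**Proof:** By Lemma 4, all loads are at most $\theta+2\gamma=1$. Each round ends, because $P$ grows geometrically. At its end, $C(D+\gamma F_0)>\mathrm{OPT}(t)$. Since $F_0\le\mathrm{OPT}(t)$, we get $D\ge(1/C-\gamma)\mathrm{OPT}(t)$. Finally, $1/C-\gamma\to1/9$ as $\gamma\to0$. □

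For fixed $\delta$, the algorithm performs only $O(1+\log(\mathrm{OPT}(t)/F_0))$ Send operations up to round $t$.

### 4.3 Gathering Almost the Optimum

Fix $0<\varepsilon\le1/2$ and set
$$\eta=\frac\varepsilon2,\qquad J=\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad N=\Big\lceil\frac4\eta\ln\frac8{\eta^2}\Big\rceil,\qquad q=\ln N,\qquad\theta=4q .$$
Then $q\ge2$, so $p\le2$. The algorithm uses $J$ routers with these parameters. Router $j$ has its own counters and its own closed set $Z_j$.

Let $F_k=(1+\eta)^kF_0$. *Epoch* $k=0,1,\dots$ is executed in the first round with $\mathrm{OPT}(t)\ge F_k$. Epochs that fall in the same round are executed in order. The *goal* of epoch $k$ is $D=(1-\eta)F_k$. In this epoch, the routers $j=1,\dots,J$ take one turn each:

1. Let $A_{kj}=\min\{M(y,Z_j),\ (1-\eta)F_k-D\}$.
2. Find a feasible flow $f$ of value $A_{kj}$ that avoids $Z_j$ and has supply at most $y$. Perform Send$(f,1)$ on router $j$.

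Note that $D\le(1-\eta)F_k$ throughout epoch $k$, so $0\le A_{kj}\le F_k$. Intuitively, each router handles at least half of what the earlier routers leave, so $J$ routers leave at most an $\eta$ fraction.

For the analysis, fix an epoch $k$ and consider the state at its end. Write
$$F=F_k,\qquad D_j=\sum_{i\le k}A_{ij},\qquad \Delta_j=F-(D_1+\dots+D_j),\qquad \Delta_0=F.$$

**Lemma 6.** *$\rho(Z_j)\le\max\{D_j,\eta F\}$ for every $j$.*

**Proof:** By Hölder's inequality, the epochs with $i>k-N$ satisfy
$$\sum_{i>k-N}A_{ij}^{1/p}\le N^{1/q}D_j^{1/p}=e\,D_j^{1/p}.$$
For the older epochs, use $A_{ij}\le F_i$ and $(1+\eta)^{-1/p}\le e^{-\eta/4}$. This gives
$$\sum_{i\le k-N}A_{ij}^{1/p}\le F^{1/p}\frac{e^{-\eta N/4}}{1-e^{-\eta/4}}\le F^{1/p}\,\frac{\eta^2/8}{\eta/8}\le(\eta F)^{1/p}.$$
By Lemma 4, $\rho(Z_j)^{1/p}\le\frac{e+1}4\max\{D_j,\eta F\}^{1/p}$. The claim follows because $e+1<4$. □

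**Lemma 7.** *If epoch $k$ misses its goal, then $\Delta_j\le\rho(Z_j)$ for every $j$.*

**Proof:** Fix $j$, and let $t$ be the current round. Split the data as $d_t=a+y_0+\dots+y_k$, where

- $a$ is the data gathered by routers $1,\dots,j-1$ in epochs $0,\dots,k$;
- for $i<k$, $y_i$ is the data gathered by routers $j,\dots,J$ in epoch $i$;
- $y_k$ is the data stored just before the turn of router $j$ in epoch $k$.

We claim that $M(y_i,Z_j)\le A_{ij}$ for every $i\le k$.

Suppose first that the goal of epoch $i$ was still unmet after the turn of router $j$. Then $A_{ij}=M(y,Z)$, where $y\ge y_i$ was the stored data before that turn and $Z\subseteq Z_j$ was the closed set. The claim follows by monotonicity.

Otherwise $i<k$, and the later routers sent nothing in epoch $i$. In this case $M(y_i,Z_j)\le|y_i|=A_{ij}$.

Lemma 1 now gives
$$F\le M(d_t,\emptyset)\le\rho(Z_j)+|a|+\sum_{i\le k}M(y_i,Z_j)\le\rho(Z_j)+D_1+\dots+D_j. \qquad\square$$

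**Theorem 2.** *For every $0<\varepsilon\le1/2$, the online store-and-gather problem has a deterministic algorithm that is $(1-\varepsilon,K)$-competitive on every network, with $K=5J\ln N=O(\log^2(1/\varepsilon))$.*

**Proof:** By Lemma 4, each router causes load at most $\theta+q=5\ln N$. So the total load is at most $K$.

Suppose epoch $k$ misses its goal. Then $\Delta_j\ge\Delta_J>\eta F$ for all $j$. Lemmas 6 and 7 therefore give
$$\Delta_j\le D_j=\Delta_{j-1}-\Delta_j\qquad\text{for } j=1,\dots,J.$$
Hence $\Delta_J\le2^{-J}F\le\eta F$, a contradiction.

So every epoch reaches its goal. If $k$ is the last epoch executed by the end of round $t$, then $\mathrm{OPT}(t)<(1+\eta)F_k$. It follows that $D=(1-\eta)F_k\ge(1-\varepsilon)\mathrm{OPT}(t)$. □

In particular, as long as an off-line solution could gather all the data, at most an $\varepsilon$ fraction of the data is waiting at the end of any round.

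### 4.4 Gathering without Storage

**Theorem 3.** *If the number of rounds is at most a known value $H$, there is a deterministic immediate algorithm with competitive ratio $8\max\{2,\ln H\}$ on every network.*

**Proof:** Simulate one router with $q=\max\{2,\ln H\}$ and $\theta=3q$. In round $i$, perform Send$(f_i,1)$, where $f_i$ attains $M(d_i-d_{i-1},Z)$. Let $D=\sum_{i\le t}|f_i|$. After round $t$, Lemma 4 and Hölder's inequality give
$$\rho(Z)^{1/p}\le\tfrac13H^{1/q}D^{1/p}\le D^{1/p}.$$
Since $Z$ only grows, Lemma 1 gives
$$\mathrm{OPT}(t)\le\rho(Z)+\sum_{i\le t}M(d_i-d_{i-1},Z)\le2D .$$
The simulated loads are at most $4q$. The actual algorithm transmits each simulated flow scaled by $1/(4q)$. □

### 4.5 A Protocol for Whole Packets

Suppose the loads have the form (1) and the vectors $d_t$ are integral. The base station runs the algorithm of Theorem 1 or Theorem 2 and announces each flow $g$ that the algorithm would transmit. These flows are acyclic. The sensors apply randomized rounding [15], with a parameter $0<\delta<1$:

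1. The $i$-th packet produced at $u$ draws a threshold uniformly from $(i-1,i]$. Independently, it is marked *active* with probability $1-\delta$.
2. An active packet is released with the first announced flow $g$ that raises the total announced supply of $u$ to at least its threshold.
3. A sensor $v$ forwards this packet to $w$ with probability proportional to $g(v,w)$. It refuses the packet if handling it would raise the load of $v$ above $K$.

**Theorem 4.** *Suppose the underlying algorithm is $(\alpha,K)$-competitive with $K\ge1$, and $B_u\ge8\delta^{-2}\ln(n/\delta)\,(R_u+T_{uv})$ for every link. Then the protocol is a randomized $((1-\delta)^2\alpha,K)$-competitive algorithm.*

**Proof:** First ignore refusals. The input is fixed and the underlying algorithm is deterministic, so different packets behave independently. The expected number of packets released at $u$ with $g$ is $(1-\delta)b_g(u)$. By induction in topological order, the expected traffic of the packets released with $g$ is $(1-\delta)g$.

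Each load is therefore a sum of independent terms with total mean at most $(1-\delta)K$. The terms lie in $[0,\mu]$, where $\mu=\delta^2/(8\ln(n/\delta))\le\delta/2$. By the Chernoff bound, the load exceeds $(1-\delta/2)K$ with probability at most $\exp(-\delta^2K/(8\mu))\le\delta/n$.

Refusals only lower the loads. A given packet can be refused only if the planned routes of the other packets put load above $K-\mu\ge(1-\delta/2)K$ on some sensor. This event has probability at most $\delta$ and is independent of the packet's own choices. So, by the end of any round, the expected number of packets gathered is at least $(1-\delta)^2D$. □

## 5 Lower Bounds

In this section, $L_u(f)=\sum_v f(u,v)$, so every sensor can transmit one unit.

### 5.1 A Random Input on the Grid

The *grid of side $s$* has $s\times s$ sensors. Horizontal and vertical neighbors are linked in both directions, and every boundary sensor is linked to $r$.

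Fix integers $k,m\ge1$, and let $s=4^{m(k+1)}$ and $\kappa=1/48$. The whole grid is a *cell*. A cell of side $\ell\ge4$ is divided into 16 subcells of side $\ell/4$, which are again cells.

We grow a random tree of cells whose root is the whole grid. Its levels are grouped into *stages* $j=0,\dots,m-1$. Each stage consists of $k$ branching levels followed by one zooming level.

- At a *branching* level, each current leaf $Q$ receives an ordered list $Q_1,\dots,Q_4$ of four distinct subcells as its children. We call $Q$ a *fork* of this stage. It is *central* if $Q_1$ is one of its four inner subcells.
- At a *zooming* level, each current leaf receives one subcell as its child.

All choices are uniform and independent. The shape of the tree is fixed, so we may refer to a fork by its place in the tree.

The cells created by the last branching level of a stage are its *targets*. Let $\ell_j$ be their side in stage $j$. Branching preserves the sum of the sides of the leaves, and zooming divides it by 4. Hence the targets of stage $j$ have total side $s4^{-j}$, and so do the forks at each level of that stage.

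The *address* of a target is the sequence in $\{1,2,3,4\}^k$ of list positions that leads to it within its own stage. The input presents the stages in order. Each stage has one round for every address, in lexicographic order. In that round, every target of stage $j$ with that address receives $\kappa\ell_j$ data, spread evenly over its sensors. Stage $j$ thus produces $\kappa s4^{-j}$ data in total.

**Lemma 8.** *For every outcome and every round $t$, $\mathrm{OPT}(t)=|d_t|$.*

**Proof:** We first bound the data in a cell of side $\ell$.

A stage with $\ell_j\ge\ell$ puts at most $\kappa\ell\cdot\ell/\ell_j$ data in the cell. The $\ell_j$ are distinct powers of 4, so these stages contribute at most $\frac43\kappa\ell$.

A stage with $\ell_j<\ell$ puts data in the cell only if the cell belongs to the tree. The amount is then $\kappa\ell4^{-z}$, where $z$ counts the zooming levels between the cell and the targets. Different stages have different $z$, so these stages also contribute at most $\frac43\kappa\ell$.

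The cell therefore receives at most $3\kappa\ell$ data. A rectangle whose longer side is $a$ can be covered by four cells of side at most $4a$. So it receives at most $48\kappa a=a$ data.

By the max-flow min-cut theorem for vertex capacities, it suffices to show that any set $Y$ of sensors separates at most $|Y|$ data from $r$. Data located in $Y$ count as separated.

Start with a $1\times1$ rectangle on each sensor of $Y$. While two rectangles contain sensors at $\ell_\infty$-distance at most 1, replace them by their bounding rectangle. The width and height of each rectangle never exceed the number of sensors of $Y$ merged into it. So the final rectangles hold at most $|Y|$ data.

In the infinite grid, each final rectangle is surrounded by a ring that meets no rectangle. From a sensor outside all the rectangles, walk upward and use these rings to go around the rectangles. This walk reaches a boundary sensor without meeting $Y$. Hence only data inside the rectangles can be separated from $r$. □

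Now fix an online algorithm, possibly randomized, whose loads never exceed $K$. Decompose the flow of each round into paths by a fixed rule. Assign stored data to these paths, newest data first, splitting paths when needed.

For a fork $Q$ of stage $j$, let $t(Q)$ be the last round of stage $j$ in which a target inside $Q_1$ receives data. This round depends only on the place of $Q$ in the tree. If $Q$ is central, let $a(Q)$ be the amount of stage $j$ data from $Q_1$ that has been gathered by the end of round $t(Q)$. Otherwise let $a(Q)=0$.

The data counted by $a(Q)$ cross $Q$ before the algorithm knows where $Q_2,Q_3,Q_4$ lie. The next lemma measures the resulting damage.

**Lemma 9.**
$$K\ge\sum_{j=0}^{m-1}\frac{4^j}{5s}\sum_{Q\text{ a fork of stage }j}\mathbb E\,a(Q).$$

**Proof:** Let $Q$ be a fork of stage $j$ with side $\ell$. For $u\in Q- Q_1$, let $X_Q(u)$ be the amount that $u$ transmits along the paths counted in $a(Q)$. Put $X_Q(u)=0$ elsewhere.

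If $Q$ is central, a path from $Q_1$ to $r$ contains a sensor at each $\ell_\infty$-distance $1,\dots,\ell/4$ from $Q_1$. All these sensors lie in $Q- Q_1$. Thus
$$\sum_uX_Q(u)\ge a(Q)\,\ell/4 . \tag{5}$$

A path is counted only by forks of one stage, and only by those for which $Q_1$ contains its source. For these forks, the sets $Q- Q_1$ are disjoint. Hence $\sum_QX_Q(u)\le K$ at every sensor.

Choose a random sensor $u^*$ by descending from the root, taking a uniformly random child at each step. These steps are independent of everything else. The descent ends at a cell of side 1, which is $u^*$.

The level of $Q$ has $s4^{-j}/\ell$ forks. So the descent passes through $Q$ and then through one of $Q_2,Q_3,Q_4$ with probability $\frac34\cdot\ell4^j/s$. Condition on this event, on the positions of $Q$ and $Q_1$, on the input up to round $t(Q)$, and on the random bits of the algorithm. This determines $X_Q$ and $a(Q)$.

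The targets below $Q_2,Q_3,Q_4$ receive data only after round $t(Q)$. So the next cell of the descent is still uniform among the 15 subcells other than $Q_1$. Each later cell is uniform among the 16 subcells of its parent. Therefore $u^*$ is uniform on the $15\ell^2/16$ sensors of $Q- Q_1$. By (5),
$$\mathbb E\,X_Q(u^*)\ge\frac34\cdot\frac{\ell4^j}s\cdot\frac{\ell/4}{15\ell^2/16}\,\mathbb E\,a(Q)=\frac{4^j}{5s}\,\mathbb E\,a(Q).$$
Summing over all forks proves the lemma. □

### 5.2 Consequences for the Grid

**Theorem 5.** *Let $k\ge1$ and $0<\varepsilon\le16^{-(k+1)}$. On the grid of side $4^{k(k+1)}$, every $(1-\varepsilon,K)$-competitive algorithm, deterministic or randomized, has $K\ge k^2/7680$. Hence, as $\varepsilon\to0$, the least $K$ that suffices for all networks is $\Theta(\log^2(1/\varepsilon))$.*

**Proof:** Take $m=k$. The total amount of data is at most $\frac43\kappa s$. By Lemma 8, the expected amount still stored at the end of any round is at most $\frac43\varepsilon\kappa s$.

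Consider the forks at one level of stage $j$. Their first children receive a quarter of the data of the stage, and each fork is central with probability $1/4$. The rounds $t(Q)$ of these forks take at most $4^{k-1}$ distinct values. Any stage $j$ data in the first child of a central fork $Q$ is either counted in $a(Q)$ or still stored after round $t(Q)$. So, summing over this level,
$$\sum_Q\mathbb E\,a(Q)\ge\frac{\kappa s4^{-j}}{16}-4^{k-1}\cdot\frac43\varepsilon\kappa s\ge\frac{\kappa s4^{-j}}{16}-\frac{\kappa s4^{-k}}{48}\ge\frac{\kappa s4^{-j}}{32}.$$

There are $k^2$ branching levels, so Lemma 9 gives $K\ge k^2\kappa/160=k^2/7680$. For the last statement, take $k=\lfloor\log_{16}(1/\varepsilon)\rfloor-1$ and use Theorem 2. □

**Theorem 6.** *On the grid of side $4^{k+1}$, with $H=4^k$ rounds, every immediate algorithm, deterministic or randomized, has competitive ratio at least $k/7740$. This is both $\Omega(\log H)$ and $\Omega(\log n)$.*

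**Proof:** Take $m=1$ and $K=1$. By Lemma 8, the final optimum is $\kappa s$.

For a target $W$, let $a_W$ be the amount gathered from it. Let $\nu_W$ be the number of central forks $Q$ with $W\subseteq Q_1$. The algorithm is immediate, so $\sum_Qa(Q)=\sum_Wa_W\nu_W$. By Lemma 9, this sum has expectation at most $5s$. Hence the targets with $\nu_W\ge k/32$ contribute at most $160s/k$ gathered data in expectation.

For a target with a uniformly random address, $\nu_W$ is binomial with parameters $k$ and $1/16$. By Chebyshev's inequality, $\nu_W<k/32$ with probability at most $60/k$. So the remaining targets hold at most $60\kappa s/k$ data in expectation.

The expected amount gathered is therefore at most $(160\cdot48+60)\kappa s/k=7740\,\kappa s/k$. □

### 5.3 A Limit for the Original Budgets

**Theorem 7.** *If a store-and-gather algorithm, deterministic or randomized, is $(\alpha,1)$-competitive on all networks, then $\alpha\le1/2$.*

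**Proof:** Take layers $1,\dots,m$, where layer $i$ has $i$ sensors. Link every sensor to all sensors of the next layer, and link the last layer to $r$. In round $i$, one unit appears at a uniformly random sensor $u_i$ of layer $i$. Off-line, the earlier units can use the other $i-1$ sensors of layer $i$. So $\mathrm{OPT}(i)=i$.

Everything gathered before round $i$ has crossed layer $i$. Thus $u_i$ already has expected load at least $\alpha(i-1)/i$. In expectation, at most $1-\alpha(i-1)/i$ of its own unit is ever gathered. Summing over $i$,
$$\alpha m\le m-\alpha m+\alpha\sum_{i\le m}\frac1i .$$
Divide by $m$ and let $m\to\infty$. □

## 6 Conclusion

We have shown that the store-and-gather problem with real valued flows can be solved online within a constant factor on every fixed network. Following the optimum to within a factor $1-\varepsilon$ costs a factor $\Theta(\log^2(1/\varepsilon))$ in energy in the worst case. Without storage, a loss logarithmic in the network size remains even on a grid.

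Three questions are left open. The best competitive ratio under the original budgets lies between 2 and 9, and we have not determined it. Our protocol for whole packets needs logarithmically large budgets, and smaller budgets may behave differently. Finally, spreadings are computed centrally here. A local rule in the style of the push-relabel protocol of [7] would make the algorithms distributed.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line Routing of Virtual Circuits with Applications to Load Balancing and Machine Scheduling. *Journal of the ACM*, 44(3), 1997.

[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-Competitive On-line Routing. In *FOCS*, 1993.

[3] Y. Bartal and S. Leonardi. On-line Routing in All-Optical Networks. *Theoretical Computer Science*, 221, 1999.

[4] N. Buchbinder and J. Naor. Improved Bounds for Online Routing and Packing via a Primal-Dual Approach. In *FOCS*, 2006.

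[5] A. Gupta, A. Kumar, and C. Stein. Maintaining Assignments Online: Matching, Scheduling, and Flows. In *SODA*, 2014.

[6] D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin. The Online Submodular Assignment Problem. arXiv:2401.06981, 2024.

[7] B. Hong and V. K. Prasanna. Constrained Flow Optimization with Applications to Data Gathering in Sensor Networks. Technical Report CENG-2004-07, University of Southern California, 2004.

[8] B. Kalyanasundaram and K. Pruhs. An Optimal Deterministic Algorithm for Online b-Matching. *Theoretical Computer Science*, 233, 2000.

[9] K. Kar, M. Kodialam, T. V. Lakshman, and L. Tassiulas. Routing for Network Capacity Maximization in Energy-Constrained Ad-hoc Networks. In *IEEE INFOCOM*, 2003.

[10] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An Optimal Algorithm for On-line Bipartite Matching. In *STOC*, 1990.

[11] R. Krishnaswamy, S. Li, and V. Suriyanarayana. Online Unrelated-Machine Load Balancing and Generalized Flow with Recourse. arXiv:2211.16216, 2022.

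[12] Q. Li, J. Aslam, and D. Rus. Online Power-aware Routing in Wireless Ad-hoc Networks. In *MobiCom*, 2001.

[13] N. Megiddo. Optimal Flows in Networks with Multiple Sources and Sinks. *Mathematical Programming*, 7, 1974.

[14] H. Räcke. Optimal Hierarchical Decompositions for Congestion Minimization in Networks. In *STOC*, 2008.

[15] P. Raghavan and C. D. Thompson. Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. *Combinatorica*, 7(4), 1987.

[16] M. Sion. On General Minimax Theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

[17] R. Vaze and S. R. B. Pillai. Online Energy Harvesting Problem over an Arbitrary Directed Acyclic Graph Network. arXiv:1908.10003, 2019.
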